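# ALMOST EVERYWHERE CONVERGENCE OF THE CONTINUOUS LEVENBERG-MARQUARDT METHOD FOR COMPLEX POLYNOMIAL EQUATIONS WITH GENERIC RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

## Summary

Let $p:\mathbb C^n\to\mathbb C^m$ be any polynomial mapping, and let $g=p-y$ have Jacobian matrix $J$. For every $y$ outside a nowhere dense semialgebraic set and every $\delta>0$, the method $dx/dt=-(J^*J+\delta I)^{-1}J^*g$ is shown to converge exponentially from an open set of initial points of full measure. The limit solves $p(x)=y$ if $J$ has rank $m$ at even one point. Otherwise it is a local least squares solution. Neither level sets nor trajectories are assumed to be bounded. A weaker result is obtained for a prescribed $y$ when the equations are generically weighted. The proofs use a recent non-oscillation theorem for gradient trajectories.

*Key words and phrases:* Continuous Levenberg-Marquardt method, polynomial equations, divergent trajectories, degenerate saddle points, semialgebraic sets.

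## 1. Introduction

Tanabe [16, Theorem 3.1] classified the trajectories of the continuous Levenberg-Marquardt method for a $C^2$ system $g(x)=0$. A trajectory converges to a solution of full column rank, approaches the set of the remaining equilibria, or diverges. He also proved that convergence to a solution of full row rank is exponential [16, Theorem 3.5]. These results do not say how often the method fails. For real polynomial systems, both trapping and divergence can occur on open sets of initial points and right-hand sides.

Much has been learned about bounded trajectories. For analytic $g$ they converge, by the theorem of Łojasiewicz [13]. Almost all of them avoid strict saddle points, as shown for gradient descent by Lee et al. [12] and for Riemannian gradient flows by Bah et al. [2]. Truong [17] treated a special class of saddle points for a discrete Levenberg-Marquardt method. Achour, Hryniewicz and Westdickenberg [1] covered degenerate saddle points satisfying a condition on the leading Taylor term. These results do not exclude divergence. Qi, Michałek and Lim [15] showed that complex best approximations exist for almost all data, which leaves open whether a descent method stays bounded. Recently Ding [5] and Do, Jentzen and Kuckuck [6] proved the non-oscillation conjecture for gradient trajectories. The preprint [6] includes unbounded trajectories, and our proofs depend on it.

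We show that for complex polynomial systems with generic right-hand side, both divergence and convergence to a point of less than maximal rank occur only on a null set. The system may be under- or overdetermined, and its equilibria may be degenerate and non-isolated. We know of no earlier result that excludes divergence for such systems without a growth or rank condition. Our class of systems is narrower than that of [16], and examples show that neither complex variables nor genericity can be dispensed with.

Section 2 collects the known facts that we use. Section 3 proves the main theorem. Section 4 treats a prescribed right-hand side, compares the method with the Newton-Raphson method, and gives the examples.

## 2. Trajectories of polynomial systems

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $\langle u,v\rangle=\operatorname{Re}v^*u$. Dimensions of sets are real dimensions. Let $g:\mathbb C^n\to\mathbb C^m$ be a polynomial mapping with complex Jacobian matrix $J$, and let $r$ be the maximum of the complex rank of $J(x)$. For the underlying real system, the method (11) of [16] reads

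$$\dot x=\Phi(x)=-(J^*(x)J(x)+\delta I)^{-1}J^*(x)g(x),\qquad \delta>0. \tag{1}$$

Its equilibria are divided into the sets

$$E_k=\{x:\ J^*(x)g(x)=0,\ \operatorname{rank}J(x)=k\},\qquad 0\le k\le r.$$

We first write (1) as a Euclidean gradient system. Put

$$L(x)=|g(x)|^2/2,\qquad \xi(x)=(\sqrt\delta\,x,\ g(x)),\qquad V(x)=d\xi(\Phi(x)).$$

Then $dL(u)=-\langle V,d\xi(u)\rangle$. For $\theta=(\sqrt\delta\,x,w)\in\mathbb C^{n+m}$ define

$$F(\theta)=L(x)-\langle V(x),\ \theta-\xi(x)\rangle .$$

This function is smooth and semialgebraic, $F\circ\xi=L$, and differentiation gives $\nabla F(\xi(x))=-V(x)$. Hence $\xi(t)=\xi(x(t))$ satisfies

$$\dot\xi=V=-\nabla F(\xi),\qquad \dot L=-|V|^2. \tag{2}$$

In particular $|\xi(t)-\xi(T)|^2\le (t-T)\{L(x(T))-L(x(t))\}$. Thus every solution exists on $[0,\infty)$, and

$$\int_0^\infty|V|^2dt<\infty,\qquad |\xi(t)|=o(\sqrt t). \tag{3}$$

The following is the semialgebraic case of [6, Theorem 1.1].

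**THEOREM 0.** *Let $f:\mathbb R^N\to\mathbb R$ be a semialgebraic $C^1$ function, and let $\theta(t)$ solve $\dot\theta=\nabla f(\theta)$ on an interval. For every semialgebraic set $A$, the set $\{t:\theta(t)\in A\}$ is a finite union of points and intervals. The solution need not be bounded.*

We also use quantifier elimination, cell decomposition, semialgebraic choice and the dimension formula for fibres [3], [7]. Finally we need Puiseux's theorem with parameters [14], in the following form. If $U$ is a nonempty open set and $\varphi:U\times(0,1)\to\mathbb R^l$ is semialgebraic, there are a nonempty open $U'\subset U$, positive integers $K,N$ and $s_0>0$ such that $s^K\varphi(y,s^N)$ extends real analytically to $U'\times(-s_0,s_0)$.

Given a solution of (1), call $h(t)$ *tame* if $h(t)=\psi(t,\xi(t))$ for large $t$, with $\psi$ semialgebraic. The next lemma lists the usual consequences of non-oscillation.

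**LEMMA 2.1.** *A real tame function $h$ is eventually $C^1$, monotone and of constant sign, and $\dot h$ is tame. Moreover:*

(a) *If $h$ is bounded, then $\int^\infty|\dot h|\,dt<\infty$ and $t\dot h\to0$.*

(b) *If $h$ is not eventually zero, then $t\dot h/h$ and $\log|h|/\log t$ have the same limit in $[-\infty,\infty]$.*

(c) *If $h\to0$, then $|\dot h(t)|\le2|h(t/2)|/t$ for large $t$.*

PROOF. The curve $(t,\xi(t))$ is a gradient trajectory of $s-F(\theta)$. By Theorem 0, $h$ eventually has constant sign, and the curve eventually lies in one $C^1$ cell on which $\psi$ is $C^1$. Then $\dot h=d\psi(1,-\nabla F)$ is tame, so it too eventually has constant sign. Thus every tame function is eventually monotone and has a limit.

In (a), monotonicity gives integrability, which forces the limit of $t\dot h$ to be zero. Part (b) follows by integrating $\dot h/h$. In (c), $|\dot h|$ is integrable and eventually monotone, hence nonincreasing, and we integrate it over $[t/2,t]$. ∎

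In particular, the bounded residual $g(x(t))$ always has a limit, and $x(t)$ either converges or tends to infinity.

We measure curvature along the graph of $g$ by

$$H_x[u]=\langle\nabla^2F(\xi(x))\,d\xi(u),\ d\xi(u)\rangle,\qquad \lambda(x)=\min_{u\ne0}\frac{H_x[u]}{|d\xi(u)|^2}.$$

At an equilibrium, $H_x$ is the ordinary Hessian form of $L$. The curve $w\mapsto\xi(x+wu)$, $w\in\mathbb C$, is holomorphic and hence harmonic. Taking the Laplacian of $F(\xi(x+wu))=|g(x+wu)|^2/2$ at $w=0$ therefore gives

$$H_x[u]+H_x[iu]=2|J(x)u|^2. \tag{4}$$

## 3. Systems with generic right-hand side

Call a subset of $\mathbb C^n$ *negligible* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^{2n-1}$. Such a set has measure zero and Hausdorff dimension at most $2n-1$. The mapping $x(0)\mapsto x(T)$ is a diffeomorphism onto an open set, so the inverse image of a negligible set under it is negligible.

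**THEOREM 3.1.** *Let $p:\mathbb C^n\to\mathbb C^m$ be a polynomial mapping whose Jacobian matrix has maximal rank $r$. There is a closed, nowhere dense, real semialgebraic set $Y\subset\mathbb C^m$ with the following property. For every $y\notin Y$ and $\delta>0$ there is a closed negligible set $Z\subset\mathbb C^n$ such that each solution of (1), with $g=p-y$ and $x(0)\notin Z$, converges to a point $x^*$, and*

(i) *$\operatorname{rank}J(x^*)=r$, and $x^*$ is a local minimizer of $|p(x)-y|$;*

(ii) *$|x(t)-x^*|\le Ce^{-\beta t}$ for some $C,\beta>0$ depending on the solution;*

(iii) *$p(x^*)=y$ if $r=m$.*

The idea is that a slow trajectory, bounded or not, is unstable in the direction $i\dot x$. The instability would separate it from its neighbours faster than (3) permits. We make this precise in four lemmas.

The first lemma holds for every polynomial $g$. Quotients of a potential by a power of the distance were used by Kurdyka, Mostowski and Parusiński [10]. Differentiation along definable selections, and levels that can be crossed in only one direction, appear in [5]. We apply these devices symmetrically to two trajectories.

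**LEMMA 3.2.** *The initial points for which $\lim_{t\to\infty}t\lambda(x(t))<-1/2$ form a negligible set.*

PROOF. For $t>0$ and distinct $\xi,\eta\in\mathbb C^{n+m}$, put $R=|\eta-\xi|$, $\zeta=(\eta-\xi)/R$ and

$$G(t,\xi,\eta)=\frac{2t}{R^2}\{F(\eta)-F(\xi)-\langle\nabla F(\xi),\eta-\xi\rangle\},\qquad \widetilde G=G(t,\eta,\xi).$$

With $P=t(\nabla F(\eta)-\nabla F(\xi))/R$ and $q=P-G\zeta$, direct calculation gives

$$G+\widetilde G=2\langle P,\zeta\rangle,\qquad R\,\nabla_\eta G=2q,\qquad 2\langle q,\zeta\rangle=\widetilde G-G. \tag{5}$$

When both points move by (2), the quantity $t\,dG/dt$ equals

$$DG=t\{\partial_tG-\langle\nabla_\xi G,\nabla F(\xi)\rangle-\langle\nabla_\eta G,\nabla F(\eta)\rangle\}.$$

Fix $\varepsilon>0$, let $I_\varepsilon=[-\tfrac12-4\varepsilon,\,-\tfrac12-\varepsilon]$, and define

$$\Lambda(t,\xi)=\{\eta:\ 0<R\le\sqrt t,\ \ G\in I_\varepsilon,\ \ \widetilde G\le G\},$$

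$$e(t,\xi)=\sup\big(\{0\}\cup\{DG(t,\xi,\eta):\eta\in\Lambda(t,\xi)\}\big)\in[0,\infty].$$

*Step 1.* We show that along every solution of (1),

$$\int^\infty e(t,\xi(t))\,\frac{dt}t<\infty. \tag{6}$$

The function $e_1=\min(e,1)$ is tame, and we may assume that it is eventually positive. Semialgebraic choice gives a tame curve $\eta(t)\in\Lambda(t,\xi(t))$ on which $DG\ge e_1/2$. This curve need not solve (2). Put $h(t)=G(t,\xi(t),\eta(t))$. Since $\dot\eta=-\nabla F(\xi)+\dot R\zeta+R\dot\zeta$, (5) gives

$$\begin{aligned}DG-t\dot h&=-t\langle\nabla_\eta G,\ \nabla F(\eta)+\dot\eta\rangle\\&=-2|q|^2-2\,(G+t\dot R/R)\langle q,\zeta\rangle-2\langle q,t\dot\zeta\rangle .\end{aligned}$$

As $R\le\sqrt t$, Lemma 2.1(b) gives $\lim t\dot R/R\le1/2$. Hence $G+t\dot R/R\le0$ for large $t$. Also $\langle q,\zeta\rangle\le0$ by (5). The middle term is therefore nonpositive, and

$$e_1/2\le t|\dot h|+|t\dot\zeta|^2/2 .$$

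Both $h$ and $\zeta$ are bounded and tame. By Lemma 2.1(a), $t\dot\zeta\to0$ and the right side is integrable with respect to $dt/t$. The same then holds for $e_1$, whose limit must be zero. Thus $e=e_1$ eventually, which proves (6).

*Step 2.* Let $K(\varepsilon,T)$ consist of the points $x(T)$ of those solutions for which

$$T\lambda(x(T))<-\tfrac12-4\varepsilon,\qquad |\xi(t)|\le\tfrac12\sqrt t\ \ (t\ge T),\qquad \int_T^\infty e(t,\xi(t))\frac{dt}t\le\varepsilon .$$

By (3) and (6), every solution considered in the lemma satisfies these conditions for some positive integers $1/\varepsilon$ and $T$. It suffices to show that $K(\varepsilon,T)$ is negligible.

Let $\xi(t)$ and $\eta(t)$ now correspond to two distinct solutions satisfying the conditions. Then $0<R\le\sqrt t$ for $t\ge T$. Put $\mu(t)=\max(G,\widetilde G)$. We claim that

$$\mu(T)>-\tfrac12-4\varepsilon. \tag{7}$$

The function $\mu$ is locally Lipschitz. Where it is differentiable, its derivative is that of whichever of $G,\widetilde G$ attains the maximum. So for almost every $t\ge T$ with $\mu(t)\in I_\varepsilon$,

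$$t\dot\mu\le e(t,\xi(t))+e(t,\eta(t)).$$

Thus $\mu$ can rise by at most $2\varepsilon$ while it stays in $I_\varepsilon$. If (7) failed, we would have $\mu(t)\le-\frac12-2\varepsilon$ for all $t\ge T$. By (2) and (5),

$$t\dot R/R=-(G+\widetilde G)/2\ge\tfrac12+2\varepsilon,$$

contradicting $R\le\sqrt t$. This proves (7).

*Step 3.* Let $x\in K(\varepsilon,T)$, and let $u$ attain the minimum defining $\lambda(x)$. Suppose that two points tend to $x$ and the direction of their difference tends to that of $\pm u$. By Taylor's formula, the corresponding values of $G$ and $\widetilde G$ at time $T$ both tend to $T\lambda(x)<-\frac12-4\varepsilon$.

By (7), differences of points of $K(\varepsilon,T)$ near $x$ must therefore avoid an open double cone about $\mathbb Ru$. Hence, near $x$, the set is a Lipschitz graph over a subset of the real hyperplane $u^\perp$. Countably many such neighbourhoods cover it. ∎

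To state what genericity provides, put

$$\rho(x)=(1+|x|)\max_{u\ne0}\frac{|\langle g(x),J(x)u\rangle|}{|u|+|J(x)u|}.$$

This function does not involve $\delta$, and $\rho\le C_\delta(1+|\xi|)|V|$. We say that $g$ has an *error bound at* $c\in\mathbb C^m$ if, for some $\varepsilon>0$,

$$\rho(x)\ge\varepsilon|g(x)-c|\qquad\text{whenever }|g(x)-c|<\varepsilon. \tag{8}$$

Here $x$ may be arbitrarily large. The weight $1+|x|$ comes from the theory of asymptotic critical values [11]. For related generic regularity results in optimization, see [8].

**LEMMA 3.3.** *For all $y$ outside a closed nowhere dense semialgebraic set $Y$, the mapping $g=p-y$ has an error bound at every $c\in\mathbb C^m$, and*

$$\dim E_k\le2(n-k)-1\qquad\text{for }k<r. \tag{9}$$

PROOF. For $k<r$, the points where $J$ has rank $k$ lie in a proper complex algebraic set, of dimension at most $2n-2$. At each of them, the equation $J^*(p-y)=0$ imposes $2k$ independent real conditions on $y$. The pairs $(x,y)$ in question thus form a set of dimension at most $2n-2-2k+2m$. This gives (9) outside a nowhere dense semialgebraic set of $y$.

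The set of $y$ for which the error bound fails at some $c$ is also semialgebraic. Suppose that it contains a nonempty open set $U$. Choose semialgebraic mappings $p_0(y)=y+c(y)$ and $x(y,s)$, $0<s<1$, such that at $x=x(y,s)$,

$$|p(x)-p_0(y)|<s,\qquad \rho(x)<s\,|p(x)-p_0(y)|.$$

Shrink $U$ and replace $s$ by a power of $s$. By Puiseux's theorem, $x(y,s)$ becomes a convergent Laurent series in $s$, with finitely many negative powers and with coefficients analytic in $y$. Shrink $U$ again so that, if there is a pole, its leading coefficient never vanishes. The two inequalities show that

$$\bar p(y,s):=p(x(y,s))=p_0(y)+s^jp_j(y)+O(s^{j+1}),\qquad j\ge1,\quad p_j\not\equiv0,$$

and that $\rho(x(y,s))=o(s^j)$ for each fixed $y$.

Let $\partial$ denote either $s\,\partial/\partial s$ or a real directional derivative $\partial_v$ in $y$. Then $|\partial x|=O(1+|x|)$ and $J\partial x=\partial\bar p=O(1)$. By the definition of $\rho$,

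$$\langle\bar p-y,\ \partial\bar p\rangle=o(s^j). \tag{10}$$

The coefficients of $s^j$ in (10), for the two kinds of $\partial$, give the identities

$$\langle p_0-y,p_j\rangle=0,\qquad \langle p_j,\partial_vp_0\rangle+\langle p_0-y,\partial_vp_j\rangle=0$$

on $U$. Apply $\partial_v$ to the first and subtract the second. We obtain $\langle v,p_j\rangle=0$ for every $v$, so $p_j\equiv0$, a contradiction.

Both exceptional sets are thus semialgebraic with empty interior. We take $Y$ to be the closure of their union. ∎

For a nonconstant solution put $a=-\lim t\,d(\log|V|)/dt$. By Lemma 2.1(b) and (3), $1/2\le a\le\infty$. Call the solution *slow* if $a<\infty$, in which case $|V|=t^{-a+o(1)}$. Call all other solutions, including the constant ones, *fast*. A fast solution converges to an equilibrium faster than every power of $1/t$. In particular, every divergent solution is slow.

**LEMMA 3.4.** *If a solution is slow and $g$ has an error bound at $c=\lim g(x(t))$, then $\lim t\lambda(x(t))\le-a<-1/2$.*

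PROOF. By (8), for large $t$,

$$|g-c|\le C(1+|\xi|)|V|. \tag{11}$$

Suppose first that $a=1/2$. Then $t|V|\to\infty$ and $d(t|V|)/dt=(\frac12+o(1))|V|$, so $1+|\xi|=O(t|V|)$. With $L_\infty=|c|^2/2$, (11) gives

$$L-L_\infty\le C_1|g-c|\le C_2\,t|V|^2=-C_2\,t\dot L.$$

Hence $L-L_\infty=O(t^{-1/C_2})$. This contradicts $L-L_\infty\ge\int_t^{2t}|V|^2=t^{o(1)}$. Therefore $a>1/2$.

Put $\kappa=\max(1-a,0)<1/2$. Integration of $|V|$ gives $1+|\xi|\le t^{\kappa+o(1)}$, so $|g-c|\le t^{\kappa-a+o(1)}$ by (11). Lemma 2.1(c), applied to each real component, gives $|\dot g|\le t^{\kappa-a-1+o(1)}$. Consequently

$$t|\dot g|^2/|V|^2\le t^{2\kappa-1+o(1)}\to0 .$$

By (2), $d(\log|V|)/dt=-H_x[\Phi]/|V|^2$. Using (4) with $u=\Phi$, and $J\Phi=\dot g$, we conclude that

$$t\lambda\le\frac{tH_x[i\Phi]}{|V|^2}=\frac{2t|\dot g|^2}{|V|^2}+t\frac d{dt}\log|V|\longrightarrow-a.\qquad∎$$

For fast solutions we use the classical Lyapunov-Perron estimate for strong stable manifolds.

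**LEMMA 3.5.** *Let $\Sigma\subset E_k$ be semialgebraic, with $\dim\Sigma\le2(n-k)-1$ and $\lambda\ge0$ on $\Sigma$. The initial points of the fast solutions with limit in $\Sigma$ form a negligible set.*

PROOF. For $b\in\Sigma$, the real linear mapping $B(b)=-D\Phi(b)$ represents $H_b$ in the inner product defined by $J^*(b)J(b)+\delta I$. It is therefore self-adjoint and positive semidefinite in that inner product. By (4), its kernel contains $\ker J(b)$, so its real rank is at most $2k$. After dividing $\Sigma$ into finitely many parts, we may assume that this rank is constant.

Let a nonconstant fast solution tend to $b\in\Sigma$, and use the norm of the above inner product. Write $z=x-b=z_0+z_1$, with $z_0\in\ker B(b)$ and $z_1\in\operatorname{Im}B(b)$. We have $\dot z=-B(b)z+O(|z|^2)$, and $|z|$ is integrable and eventually nonincreasing. Hence

$$|z_0(t)|\le C\int_t^\infty|z|^2=o(|z(t)|).$$

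It follows that $B(b)\ne0$ and $d|z_1|/dt\le-(\beta(b)-o(1))|z_1|$, where $\beta(b)$ is the least positive eigenvalue of $B(b)$. If $B=0$ on $\Sigma$, only constant solutions occur and the lemma holds. Otherwise $\beta$ is continuous on $\Sigma$.

Fix $b_0\in\Sigma$ and use its inner product. Put $B=B(b_0)$ and $\sigma=\beta(b_0)/2$, and let $\pi$ be the orthogonal projection onto $\operatorname{Im}B$. For small $\varepsilon>0$, each fast solution whose limit $b\in\Sigma$ satisfies $|b-b_0|<\varepsilon$ obeys

$$|z(t)|\le\varepsilon e^{-\sigma(t-T)}\qquad(t\ge T)$$

for some integer $T$.

Take two such solutions $b+z$ and $b'+z'$ with the same $T$, and put $w=z-z'$. Since $\Phi(b)=\Phi(b')=0$,

$$\dot w=-Bw+h,\qquad |h|\le C\varepsilon|w|+C|b-b'|\,|z'|.$$

Let $\|w\|=\sup_{t\ge T}e^{\sigma(t-T)}|w(t)|$, which is finite. Integrating the equation for $\pi w$ from $T$, and that for $w-\pi w$ from infinity, gives

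$$\|w\|\le|\pi w(T)|+2\|h\|/\sigma\le|\pi w(T)|+C'\varepsilon(\|w\|+|b-b'|).$$

Choose $\varepsilon$ with $C'\varepsilon\le1/2$. Then $x(T)$ is a Lipschitz function of $(b,\pi z(T))$. This pair ranges in $\Sigma\times\operatorname{Im}B$, a semialgebraic set of dimension at most $2n-1$. Countably many choices of $b_0$ and $T$ cover all the solutions. ∎

PROOF OF THEOREM 3.1. Take $Y$ from Lemma 3.3 and let $y\notin Y$. Call a point *good* if it lies in $E_r$ and $\lambda\ge0$ there. Let $Z$ be the set of initial points whose solutions do not converge to a good point.

By Lemmas 3.4 and 3.2, the slow solutions start in a negligible set. So do the fast solutions with $\lambda<0$ at the limit, since for them $t\lambda\to-\infty$. By (9) and Lemma 3.5, so do the remaining fast solutions with limit in $E_k$, $k<r$. Thus $Z$ is negligible.

Let $x^*$ be good and put $c=g(x^*)$. By the constant rank theorem, $g$ maps a neighbourhood of $x^*$ submersively onto a complex manifold $N$. On $N$ consider $\ell(w)=|w|^2/2$. It has a critical point at $c$ with positive semidefinite Hessian. By (8), $|\operatorname{grad}\ell(w)|\ge\varepsilon'|w-c|$ near $c$, so this Hessian is positive definite. Therefore $x^*$ is a local minimizer, and near it

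$$|V|^2\ge\gamma^2\{L-L(x^*)\}\ge0$$

for some $\gamma>0$.

While a solution stays in this neighbourhood, (2) shows that $L-L(x^*)$ decays exponentially. It also shows that the length travelled by $\xi$ after time $t$ is at most $2\gamma^{-1}\{L(x(t))-L(x^*)\}^{1/2}$. Hence every solution starting close enough to $x^*$ stays in the neighbourhood and converges exponentially to a good point. This proves (i) and (ii), and shows that $Z$ is closed. If $r=m$, then $J^*(x^*)$ is injective, and (iii) follows. ∎

**COROLLARY 3.6.** *Fix a format of complex tensors and a number $l$. Apply (1) to the approximation of a tensor $y$ by a sum of $l$ products of vectors, the vectors being the unknowns. For almost every $y$, every $\delta>0$ and almost every initial point, all the factors converge exponentially to a local minimizer of the approximation error.*

PROOF. The sum is a polynomial mapping of the factors. ∎

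Over the real field, by contrast, a set of tensors of positive measure can have no best approximation of a given rank [4].

## 4. Systems with prescribed right-hand side

A given right-hand side may belong to $Y$. We then absorb it into $p$ and vary the weights of the equations instead, which does not change the solutions. For a positive definite Hermitian matrix $S$, the method (1) with $g=S^{1/2}p$ is

$$\dot x=-(J_p^*SJ_p+\delta I)^{-1}J_p^*S\,p(x). \tag{12}$$

**THEOREM 4.1.** *Let $p:\mathbb C^n\to\mathbb C^m$ be a polynomial mapping whose Jacobian matrix has rank $m$ at some point. For every positive definite Hermitian $S$ outside a nowhere dense semialgebraic set, and every $\delta>0$, the solutions of (12) satisfy $p(x(t))\to0$ for all initial points outside a negligible set. If in addition $\{x:|p(x)|\le\varepsilon\}$ is bounded for some $\varepsilon>0$, these solutions converge to zeros of $p$.*

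Only Lemma 3.3 has to be replaced.

**LEMMA 4.2.** *For $S$ outside a nowhere dense semialgebraic set, $g=S^{1/2}p$ has an error bound at every $c\ne0$, and $\dim(E_k\setminus p^{-1}(0))\le2(n-k)-1$ for $k<r$.*

PROOF. For $w\ne0$, the vectors $Aw$ with $A$ Hermitian fill the real hyperplane $(iw)^\perp$. So at a point of rank $k$ with $p(x)\ne0$, the equation $J_p^*Sp=0$ imposes at least $2k-1$ independent real conditions on $S$. The count in Lemma 3.3 gives the dimension bound.

Suppose that the error bound fails at some $c(S)\neq0$ for an open set of $S$. As in Lemma 3.3, we obtain

$$\bar p(S,s)=p_0(S)+s^jp_j(S)+O(s^{j+1}),\qquad p_0=S^{-1/2}c\ne0,\quad p_j\not\equiv0.$$

Using both $u=\partial x$ and $u=i\,\partial x$ in the definition of $\rho$, we find in place of (10)

$$\langle S\bar p,\partial\bar p\rangle=o(s^j),\qquad\langle S\bar p,i\,\partial\bar p\rangle=o(s^j).$$

For $\partial=s\,\partial/\partial s$ these give $\langle Sp_0,p_j\rangle=\langle Sp_0,ip_j\rangle=0$. For the derivative $\partial_A$ in a Hermitian direction $A$, the first gives

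$$\langle Sp_j,\partial_Ap_0\rangle+\langle Sp_0,\partial_Ap_j\rangle=0.$$

Differentiating $\langle Sp_0,p_j\rangle=0$ and subtracting, we get $\langle Ap_0,p_j\rangle=0$ for all $A$. Thus $p_j=i\alpha p_0$ with $\alpha$ real. Now $\langle Sp_0,ip_j\rangle=0$ forces $\alpha=0$, a contradiction. ∎

PROOF OF THEOREM 4.1. Consider the solutions whose residual has a nonzero limit. By Lemmas 4.2, 3.2, 3.4 and 3.5, they converge to points of $E_m$, except for a negligible set of initial points. But $p=0$ on $E_m$. Hence all these solutions start in a negligible set. The last assertion holds because bounded solutions converge, by Lemma 2.1. ∎

Some additional condition is needed in that assertion, since $(x_1,\,x_1x_2-1)$ has maximal rank two and no zero.

We can now compare (1) with the continuous Newton-Raphson method when $m=n=r$. The latter preserves the direction of the residual. Its convergence from almost every point, for generic $y$, follows from a classical path-lifting argument (cf. [9]): $p$ is a covering outside a complex hypersurface, and almost every segment ending at $y$ misses that hypersurface. Tanabe [16] observed that damping removes the singularities of the vector field but destroys this conservation law. Theorem 3.1 shows that convergence almost everywhere survives, however large $\delta$ is.

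Three examples mark the limits of Theorem 3.1.

*The exceptional initial points can have dimension $2n-1$.* For $p(x)=x^2$ and $y\ne0$, the real line $\mathbb R\,i\sqrt y$ is invariant under (1) and contains no solution. Adding the equations $x_j=y_j$, $2\le j\le n$, gives an example for every $n$.

*The set $Y$ cannot be omitted.* The system

$$x_1(1-x_1)=0,\qquad x_1^2x_2=1$$

has the nonsingular solution $(1,1)$. However, for bounded $x_2$,

$$2L=1+|x_1|^2-2\operatorname{Re}(x_1^2x_2)+O(|x_1|^3).$$

The points $(0,x_2)$ with $|x_2|<1/2$ therefore form a manifold of local minimizers, with positive definite Hessian in the normal directions. It attracts an open subset of $\mathbb C^2$.

*The theorem fails over the real field.* Consider

$$x_1=y_1,\qquad x_1x_2=y_2,\qquad y_1,y_2>0. \tag{13}$$

The set $\{x\in\mathbb R^2:x_1<0,\ |g(x)|<|y|\}$ is open, and it contains $(-\varepsilon,-y_2/\varepsilon)$ for small $\varepsilon>0$. It is positively invariant, because $|g|=|y|$ on the line $x_1=0$. It contains no equilibrium, because $\det J=x_1$ and the only solution has $x_1>0$. Every trajectory starting there therefore diverges.

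Now regard (13) as a complex system. Rotating the phases of the variables and equations reduces any $y\in\mathbb C^2$ with $y_1y_2\ne0$ to a positive one, and these rotations preserve the form of (1). So the conclusion of Theorem 3.1 holds for almost every positive $y$. For such $y$, almost every complex perturbation of one of the divergent initial points leads to the real solution $(y_1,\,y_2/y_1)$.
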